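\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\pp}{\mathsf{P}}
\newcommand{\ee}{\mathsf{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\vb}{\mathbf{v}}

\title{\textbf{A finite-sample product bound for likelihood ratios and unbiased tests on overlapping groups of data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the large-sample limit, it is conservative to treat likelihood ratios computed on overlapping time windows as independent. This paper shows that, in log-concave one-parameter exponential families, the same is true at every sample size for unbiased two-sided tests. For biased likelihood ratio tests it can fail, but it holds after an explicit correction of each level. Both bounds follow from a non-Gaussian, non-symmetric counterpart of the Gaussian correlation inequality.
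\end{abstract}

\section{Introduction and main results} \label{sect:intro}

The theorem of Wilks \cite{wilks} describes a single likelihood ratio in a large sample. Dolera and Bulgarelli \cite{DB} extended it to ratios which share part of their data. They take $P$ samples, of sizes $n_1, \dots, n_P$, collected in successive periods of time, and pool every $G$ consecutive samples into a group. This gives $M = P - G + 1$ ratios $\lambda_1, \dots, \lambda_M$, and under the null hypothesis the statistics $-2\log\lambda_i$ converge jointly to the squared norms of correlated Gaussian vectors. Their motivation, developed further in \cite{DFBA}, is the automated search for $\gamma$-ray flares with the AGILE satellite.

The simplest way to control the false alarms of such a search is to ignore the overlap. If the $i$-th test has level $\alpha_i$, this is legitimate provided that
\begin{equation} \label{eq:sidak}
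\pp[\text{no group rejects}] \geq \prod_{i=1}^M (1 - \alpha_i)\ .
\end{equation}
The limiting law of \cite{DB} satisfies (\ref{eq:sidak}), by the inequality of Khatri \cite{khatri} and \v{S}id\'ak \cite{sidak} when one parameter is tested, and by Royen's theorem \cite{royen} in general. But a limit taken with $M$ fixed says little about a long record made of small counts. The question studied here is whether (\ref{eq:sidak}) holds \emph{before} the limit is taken. For one-sided tests based on sums it does, because monotone functions of independent variables are associated \cite{EPW}. The tests of \cite{DB} are two-sided, however, and their acceptance regions are in general neither monotone nor symmetric. It will be shown that unbiasedness can take the place of both symmetry and normality.

The closest earlier results concern Gaussian measures. Szarek and Werner \cite{SW} proved that a convex set and a strip are positively correlated when their barycenters match. Nakamura and Tsuji \cite{NT} did so for two convex sets with the same barycenter, and for any number of centered convex sets. Outside the Gaussian case, Royen's inequality for symmetric sets extends to products of Gaussian scale mixtures \cite{ENT}. Bonnefont, Hillion and Saumard \cite{BHS} asked what survives for general product measures. Their versions of Royen's inequality require functions which are either even in each coordinate separately, or even and log-supermodular. These results do not cover two-sided constraints on overlapping sums of Poisson, binomial or exponential variables.

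The setting is as follows. Let $\K$ be $\R$ with Lebesgue measure, or $\Z$ with counting measure. A function $u : \Z \to [0, +\infty)$ is called log-concave if its support is an interval and $u(x)^2 \geq u(x-1)u(x+1)$ for all $x$; on $\R$ the term has its usual meaning. The observations $X^{(p)}_j$, for $j = 1, \dots, n_p$ and $p = 1, \dots, P$, are i.i.d.\ with values in $\K$, and two conditions are imposed.
\begin{enumerate}
\item[i)] \emph{The model is $f(x\,|\,\theta) = f_0(x) e^{\theta x - \psi(\theta)}$, where $f_0$ is a non-degenerate probability density. The interior $\Theta$ of the natural parameter space contains the origin, and the null hypothesis is $H_0 : \theta = 0$.}
\item[ii)] \emph{Under $H_0$, each total $Y_p := \sum_{j=1}^{n_p} X_j^{(p)}$ has a log-concave density.}
\end{enumerate}
Since convolution preserves log-concavity, ii) holds for all sample sizes when $f_0$ is log-concave. This includes the Poisson, binomial, geometric, exponential and normal models. It also holds for the variance of a normal law with known mean, as soon as every $n_p \geq 2$. The symbols $\pp$ and $\ee$ refer to $H_0$, and $m$ and $\sigma^2$ denote the mean and the variance of $f_0$.

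The first result is a correlation inequality which involves only the vector $\Yb := (Y_1, \dots, Y_P)$. Call \emph{window function} any function on $\K^P$ of the form
\begin{equation} \label{eq:window}
F(\yb) = \prod_{0 \leq j < l \leq P} u_{j,l}(y_{j+1} + \dots + y_l)\ ,
\end{equation}
with log-concave factors $u_{j,l} : \K \to [0, +\infty)$. This class is closed under products and contains the exponentials $e^{\tb \cdot \yb}$. The \emph{barycenter} of $F$ is $\ee[\Yb F(\Yb)]/\ee[F(\Yb)]$, whenever both expectations exist and the denominator is positive.

\begin{thm} \label{thm:corr}
Let $Y_1, \dots, Y_P$ be independent, with arbitrary log-concave densities on $\K$, and let $F_1, \dots, F_M$ be bounded window functions. If the $F_i$ have a common barycenter, then
\begin{equation} \label{eq:corr}
\ee\Big[\prod_{i=1}^M F_i(\Yb)\Big] \geq \prod_{i=1}^M \ee[F_i(\Yb)]\ .
\end{equation}
More generally, if $\tb_1, \dots, \tb_M \in \R^P$ are such that the functions $F_i(\yb)e^{\tb_i \cdot \yb}$ have a common barycenter $\bb$, then
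\begin{equation} \label{eq:corrtilt}
\ee\Big[\prod_{i=1}^M F_i(\Yb)\Big] \geq \prod_{i=1}^M \ee\big[F_i(\Yb) e^{\tb_i \cdot (\Yb - \bb)}\big]\ .
\end{equation}
\end{thm}

Thus, for convex sets defined by bounds on the increments of a random walk, the inequalities of Royen and of Nakamura and Tsuji remain true with any log-concave steps, continuous or discrete, and with no loss in the constant.

To state the main result, let the groups $W_1, \dots, W_M \subset \{1, \dots, P\}$ be any non-empty sets of consecutive integers. The choice $W_i = \{i, \dots, i+G-1\}$ is that of \cite{DB}, but windows of several lengths may be used together. Put $N_i := \sum_{p \in W_i} n_p$ and $S_i := \sum_{p \in W_i} Y_p$, so that
$$
\lambda_i = \exp\{-N_i\, I(S_i/N_i)\}\ , \qquad I(x) := \sup_{\theta \in \Theta}\, [\theta x - \psi(\theta)]\ .
$$
An \emph{interval test} for the $i$-th group accepts $H_0$ with probability $a_i(S_i)$, where $a_i$ equals $1$ inside an interval, equals $0$ outside it, and takes any values in $[0,1]$ at its endpoints. Its level is $\alpha_i := 1 - \ee[a_i(S_i)]$. Randomizations, if any, are carried out independently. If the test is unbiased, its power has zero derivative at $\theta = 0$, that is,
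\begin{equation} \label{eq:unbiased}
\ee[a_i(S_i)(S_i - N_i m)] = 0\ .
\end{equation}
The likelihood ratio test is an interval test, because $I$ is convex. So is the uniformly most powerful unbiased (UMPU) test, which exists at every level \cite[Section 4.2]{LR}.

\begin{thm} \label{thm:main}
Assume {\rm i)--ii)}. The following statements hold for all sample sizes and all groups of consecutive periods.
\begin{enumerate}
\item[\rm a)] Interval tests which satisfy {\rm (\ref{eq:unbiased})} satisfy {\rm (\ref{eq:sidak})}. In particular, UMPU tests of arbitrary levels do.
\item[\rm b)] For all $z_1, \dots, z_M \in (0,1)$,
\begin{equation} \label{eq:LRbound}
\pp[\lambda_1 > z_1, \dots, \lambda_M > z_M] \geq \prod_{i=1}^M \kappa_i\ ,
\end{equation}
where
$$
\kappa_i := \inf_{s \in \R} \ee\big[e^{s(S_i - N_i m)} \mathbf{1}\{\lambda_i > z_i\}\big]\ .
$$
If the $i$-th likelihood ratio test is unbiased, then $\kappa_i = \pp[\lambda_i > z_i]$. In every case,
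\begin{equation} \label{eq:defect}
0 \leq \pp[\lambda_i > z_i] - \kappa_i \leq C/N_i\ ,
\end{equation}
with a constant $C$ which depends only on $f_0$ and $z_i$.
\end{enumerate}
\end{thm}

The bound in a) is attained by disjoint groups. It shows that UMPU tests of level $1 - (1-\alpha)^{1/M}$ produce a false alarm with probability at most $\alpha$, however small the counts and however large $M$. In b), each $\kappa_i$ comes from a one-dimensional convex minimization which involves neither $M$ nor the overlaps. No correction is needed when $f_0$ is symmetric, nor in the gamma model with known shape, where the likelihood ratio test is UMPU \cite{BBL}.

Two further consequences deserve mention. First, if $f_0$ is symmetric, all intersections of events $\{\lambda_i > z_i\}$ which have positive probability have barycenter $\ee[\Yb]$. By Theorem \ref{thm:corr}, any two of them are non-negatively correlated. For sliding windows with equal sample sizes and thresholds, the probability $q_M$ that the first $M$ groups accept therefore satisfies $q_{M+M'} \geq q_M q_{M'}$. A computation on a short record then gives a rigorous bound for a long one, and this bound does take advantage of the overlap.

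Second, some nuisance parameters can be removed by conditioning. Suppose that period $p$ yields independent Poisson counts on and off a source, with means $\beta_p e^{\theta}$ and $c\beta_p$, where $c$ is known and the backgrounds $\beta_p$ are unknown. Given the total count of each period, the on-source counts are independent binomials with a common success probability. Hence the conditional UMPU tests satisfy (\ref{eq:sidak}) conditionally, and so unconditionally, whatever the $\beta_p$. Here a group without counts rejects with probability $\alpha_i$.

The last result shows that each of the three hypotheses behind Theorem \ref{thm:main}\,a) is needed: unbiasedness, log-concavity, and a restriction on the shape of the groups. All the counterexamples consist of likelihood ratio tests.

\begin{thm} \label{thm:sharp}
\begin{enumerate}
\item[\rm a)] In the Bernoulli model with null success probability $1/3$, take $G = 2$ and $(n_1, n_2, n_3) = (1,1,4)$. Then the likelihood ratio tests with Wilks' $5\%$ threshold violate {\rm (\ref{eq:sidak})}.
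\item[\rm b)] Let $f_0$ be symmetric with support $\{-1, 0, 1\}$. Then the likelihood ratio tests, which are unbiased, satisfy {\rm (\ref{eq:sidak})} for all sample sizes, sliding windows and thresholds if and only if $f_0$ is log-concave.
\item[\rm c)] Let $W_1, \dots, W_M$ be arbitrary subsets of $\{1, \dots, P\}$. Suppose that the likelihood ratio tests for a fair coin satisfy {\rm (\ref{eq:sidak})} for all thresholds and all $n_1, \dots, n_P \in \{0,1\}$. Then the incidence matrix of the groups is totally unimodular.
\end{enumerate}
\end{thm}

Part c) marks a difference from the limiting law, for which (\ref{eq:sidak}) holds with any groups. Whether total unimodularity is also sufficient is not settled here. Neither is the case in which several parameters are tested at once.

\section{Proofs} \label{sect:proofs}

Most of the work goes into Theorem \ref{thm:corr}; the other two proofs are short.

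\subsection{Proof of Theorem \ref{thm:corr}} \label{sect:proof1}

The plan is to start from two independent copies of $\Yb$ and to identify them one coordinate at a time, optimizing an exponential tilt at each step. This scheme comes from Gurvits' capacity method \cite{gurvits}, in the form used by Anari and Oveis Gharan \cite{AO} for real stable polynomials. Here stability is replaced by total positivity in the partial sums, a structure known in discrete convex analysis as L-convexity \cite{murota}. Its good behavior under summation is familiar from random surfaces \cite{sheffield} and from a theorem of Speyer recalled in \cite{LN}.

The basic step concerns one variable, whose law need not be log-concave.

\begin{lem} \label{lem:one}
Let $Y$ take finitely many values in $\Z$, and let $g_1, g_2 : \Z \to (0, +\infty)$ be log-concave. Then
$$
\ee[g_1(Y) g_2(Y)] \geq \inf_{s \in \R}\, \ee[g_1(Y) e^{sY}]\ \ee[g_2(Y) e^{-sY}]\ .
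$$
\end{lem}

\begin{proof}
The claim is trivial if $Y$ is constant. Otherwise, the product on the right diverges as $s \to \pm\infty$, so it has a minimum point $s$. Replace $g_1$ and $g_2$ by suitable multiples of $g_1(y)e^{sy}$ and $g_2(y)e^{-sy}$. Omitting the argument $Y$, one can then assume that
$$
\ee[g_1] = \ee[g_2] = 1\ , \qquad \ee[Y g_1] = \ee[Y g_2] =: \beta\ ,
$$
the last equality being the first-order condition. It remains to prove that $\ee[g_1 g_2] \geq 1$.

Consider the functions $w$ on the support of $Y$ such that
$$
\min\{g_1, g_2\} \leq w \leq \max\{g_1, g_2\}\ , \qquad \ee[w] = 1\ , \qquad \ee[Yw] = \beta\ .
$$
They form a compact polytope, which contains $g_1$. Choose $w$ in it so as to minimize $\ee[Y^2 w]$. By linear programming duality, as in the generalized Neyman--Pearson lemma, there is a monic quadratic polynomial $q$ such that $w = \max\{g_1, g_2\}$ where $q < 0$, and $w = \min\{g_1, g_2\}$ where $q > 0$.

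Fix $j \in \{1,2\}$, and extend $\log g_j$ to a concave function on $\R$ by linear interpolation. There is an affine function $\ell$ such that $\log g_j \geq \ell$ where $q \leq 0$, and $\log g_j \leq \ell$ where $q \geq 0$. Indeed, if $q$ has two distinct real roots, take the chord of $\log g_j$ through them. Otherwise, take a supporting line at the minimum point of $q$. It follows that $(w - g_j)(\log g_j - \ell) \geq 0$ on the support of $Y$. Since $\ee[(w - g_j)\ell] = 0$,
\begin{equation} \label{eq:cx}
\ee[w \log g_j] \geq \ee[g_j \log g_j] \qquad (j = 1, 2)\ .
\end{equation}

Now put $w' := g_1 + g_2 - w$, so that $\ee[w'] = 1$. At each point, $w$ and $w'$ lie between $g_1$ and $g_2$ and have the same sum as these. The convexity of $x \log x$ gives
\begin{equation} \label{eq:swap}
g_1 \log g_1 + g_2 \log g_2 \geq w \log w + w' \log w'\ .
\end{equation}
Jensen's inequality for the probability density $w$, followed by (\ref{eq:cx}) and (\ref{eq:swap}), yields
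\begin{align*}
\log \ee[g_1 g_2] &\geq \ee\Big[w \log \frac{g_1 g_2}{w}\Big] \geq \ee[g_1 \log g_1 + g_2 \log g_2 - w \log w] \\
&\geq \ee[w' \log w'] \geq \ee[w' - 1] = 0\ . \qedhere
\end{align*}
\end{proof}

A function $\Omega : \Z^n \to [0, +\infty)$ is called MTP$_2$ if $\Omega(\mathbf{x})\Omega(\yb) \leq \Omega(\mathbf{x} \wedge \yb)\Omega(\mathbf{x} \vee \yb)$ for all $\mathbf{x}, \yb$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Three standard facts will be used.
\begin{itemize}
\item Products of MTP$_2$ functions are MTP$_2$.
\item If $u$ is log-concave, then $\mathbf{x} \mapsto u(x_l - x_j)$ is MTP$_2$.
\item Summing an MTP$_2$ function over some of its variables gives an MTP$_2$ function of the others, provided that the sums are finite.
\end{itemize}
The first two are immediate. The third follows from the four functions theorem \cite{AD}; see \cite{KR}.

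The next lemma bounds a function of two variables by a product, without loss on the diagonal. The logarithms of the factors are the usual dual potentials of the monotone coupling, and the point is that they are concave.

\begin{lem} \label{lem:two}
Let $h : \Z^2 \to (0, +\infty)$ be such that $(x_0, x_1, x_2) \mapsto h(x_1 - x_0, x_2 - x_0)$ is {\rm MTP}$_2$. Then there are log-concave functions $g_1, g_2 : \Z \to (0, +\infty)$ such that $h(x,y) \leq g_1(x) g_2(y)$ for all $x, y$, with equality when $x = y$.
\end{lem}

\begin{proof}
Put $\phi := \log h$ and
$$
D_1(x,y) := \phi(x+1,y) - \phi(x,y)\ , \qquad D_2(x,y) := \phi(x,y+1) - \phi(x,y)\ .
$$
The hypothesis, applied to the points $(0, x+1, y)$ and $(0, x, y+1)$, shows that $D_1$ is non-decreasing in $y$ and that $D_2$ is non-decreasing in $x$. Applied to $(1, x+1, y+1)$ and $(0, x+2, y+1)$, it gives $D_1(x+1,y+1) \leq D_1(x,y)$. Symmetrically, $D_2(x+1,y+1) \leq D_2(x,y)$.

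Define $g_1(0) := h(0,0)$, $g_2(0) := 1$ and, for all $x \in \Z$,
$$
\log\frac{g_1(x+1)}{g_1(x)} := D_1(x,x)\ , \qquad \log\frac{g_2(x+1)}{g_2(x)} := D_2(x+1,x)\ .
$$
Both right-hand sides are non-increasing in $x$, so $g_1$ and $g_2$ are log-concave. Their sum is $\phi(x+1,x+1) - \phi(x,x)$, so $g_1(x)g_2(x) = h(x,x)$. If $x > y$, then
$$
\phi(x,y) - \phi(y,y) = \sum_{j=y}^{x-1} D_1(j,y) \leq \sum_{j=y}^{x-1} D_1(j,j) = \log\frac{g_1(x)}{g_1(y)}\ .
$$
If $x < y$, then
$$
\phi(x,y) - \phi(x,x) = \sum_{j=x}^{y-1} D_2(x,j) \leq \sum_{j=x}^{y-1} D_2(j+1,j) = \log\frac{g_2(y)}{g_2(x)}\ .
$$
In both cases $h(x,y) \leq g_1(x)g_2(y)$.
\end{proof}

\emph{The finite case with two functions.} Suppose that $\K = \Z$ and that the density $\pi_p$ of each $Y_p$ has finite support. It will be shown that any two window functions $F$ and $H$, bounded or not, satisfy
\begin{equation} \label{eq:two}
\ee[F(\Yb) H(\Yb)] \geq \inf_{\tb \in \R^P} \ee[F(\Yb) e^{\tb \cdot \Yb}]\ \ee[H(\Yb) e^{-\tb \cdot \Yb}]\ .
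\end{equation}

It suffices to treat strictly positive factors. In fact, only finitely many values of a factor $u$ matter, so its support can be taken to be a finite interval $\{c, \dots, d\}$. If this is empty, both sides of (\ref{eq:two}) vanish. Otherwise, redefine $u(x)$ as $u(d)\varepsilon^{x-d}$ for $x > d$, and as $u(c)\varepsilon^{c-x}$ for $x < c$. For small $\varepsilon > 0$, the new factors are positive and log-concave. The change does not decrease the right-hand side of (\ref{eq:two}), and the original left-hand side is recovered as $\varepsilon \to 0$.

Let $\Yb'$ be an independent copy of $\Yb$. For $k = 0, \dots, P$, put $\Yb^{[k]} := (Y_1, \dots, Y_k, Y'_{k+1}, \dots, Y'_P)$ and
$$
\Phi_k := \inf_{t_{k+1}, \dots, t_P} \ee\Big[F(\Yb)\, H(\Yb^{[k]}) \prod_{p > k} e^{t_p (Y_p - Y'_p)}\Big]\ .
$$
Then (\ref{eq:two}) reads $\Phi_P \geq \Phi_0$, and it is enough to prove that $\Phi_k \geq \Phi_{k-1}$ for each $k \geq 1$. Fix $t_{k+1}, \dots, t_P$ and define, for $x, y \in \Z$,
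\begin{align*}
h(x,y) := \ee\Big[&F(Y_1, \dots, Y_{k-1}, x, Y_{k+1}, \dots, Y_P) \\
&\times H(Y_1, \dots, Y_{k-1}, y, Y'_{k+1}, \dots, Y'_P) \prod_{p > k} e^{t_p (Y_p - Y'_p)}\Big] > 0\ .
\end{align*}

To see that Lemma \ref{lem:two} applies, pass from increments to partial sums. Introduce integer variables $\tau_0, \dots, \tau_P$ and $\tau'_k, \dots, \tau'_P$, and write $\tau'_j := \tau_j$ for $j < k$. They describe two paths which coincide up to time $k-1$. Denote by $u_{j,l}$ and $v_{j,l}$ the factors of $F$ and $H$, and set
\begin{align*}
\Omega := &\prod_{j < l} u_{j,l}(\tau_l - \tau_j)\, v_{j,l}(\tau'_l - \tau'_j)\ \prod_{p < k} \pi_p(\tau_p - \tau_{p-1}) \\
&\times \prod_{p > k} \pi_p(\tau_p - \tau_{p-1})\, e^{t_p(\tau_p - \tau_{p-1})}\, \pi_p(\tau'_p - \tau'_{p-1})\, e^{-t_p(\tau'_p - \tau'_{p-1})}\ .
\end{align*}
Every factor is a log-concave function of the difference of two variables, so $\Omega$ is MTP$_2$. Once $\tau_{k-1}$, $\tau_k$ and $\tau'_k$ are fixed, the remaining variables are in bijection with the increments of index $p \neq k$. The sum of $\Omega$ over them therefore equals $h(\tau_k - \tau_{k-1}, \tau'_k - \tau_{k-1})$, and this function is MTP$_2$.

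Let $g_1$ and $g_2$ be given by Lemma \ref{lem:two}. By Lemma \ref{lem:one},
\begin{align*}
\ee[h(Y_k, Y_k)] = \ee[g_1(Y_k) g_2(Y_k)] &\geq \inf_s \ee\big[g_1(Y_k) g_2(Y'_k) e^{s(Y_k - Y'_k)}\big] \\
&\geq \inf_s \ee\big[h(Y_k, Y'_k) e^{s(Y_k - Y'_k)}\big] \geq \Phi_{k-1}\ .
\end{align*}
The infimum of the left-hand side over $t_{k+1}, \dots, t_P$ is $\Phi_k$. This proves (\ref{eq:two}).

\medskip
\emph{The finite case with $M$ functions.} For any fixed $\bb \in \R^P$, let
$$
K(F) := \inf_{\tb \in \R^P} \ee\big[F(\Yb) e^{\tb \cdot (\Yb - \bb)}\big]\ .
$$
Given $\rb \in \R^P$, apply (\ref{eq:two}) to the window functions $F(\yb) e^{\rb \cdot (\yb - \bb)}$ and $H(\yb)$. This gives
$$
\ee\big[F H e^{\rb \cdot (\Yb - \bb)}\big] \geq \inf_{\tb} \ee\big[F e^{(\rb + \tb) \cdot (\Yb - \bb)}\big]\ \ee\big[H e^{-\tb \cdot (\Yb - \bb)}\big] \geq K(F) K(H)\ .
$$
Hence $K(FH) \geq K(F)K(H)$ and, by induction,
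\begin{equation} \label{eq:many}
\ee\Big[\prod_{i=1}^M F_i(\Yb)\Big] \geq K\Big(\prod_{i=1}^M F_i\Big) \geq \prod_{i=1}^M K(F_i)\ .
\end{equation}

\emph{The general case.} Now let $\Yb$, $F_i$, $\tb_i$ and $\bb$ be as in the theorem, and let $\mu$ be the law of $\Yb$. Put $\K_n := \Z$ in the discrete case, and $\K_n := n^{-1}\Z$ in the continuous case. For large $n$, let $\mu_n$ be the product of the laws on $\K_n \cap [-n,n]$ whose masses are proportional to the densities $\pi_p$. Then $\mu_n \to \mu$ weakly on $\K^P$. In the continuous case, this is the convergence of the Riemann sums of a bounded, unimodal, integrable function.

Each $F_i$ is bounded and, when $\K = \R$, continuous outside finitely many hyperplanes. Consequently, $\int \prod_i F_i \,\ud\mu_n \to \int \prod_i F_i \,\ud\mu$, and the measures $F_i \mu_n$ converge weakly to $F_i \mu$. Log-concavity is preserved by restriction to a lattice, so (\ref{eq:many}) holds for $\mu_n$ after a change of scale. Writing $K_n$ for the corresponding functional, it remains to prove that, for each $i$,
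\begin{equation} \label{eq:liminf}
\liminf_{n \to \infty} K_n(F_i) \geq \ee\big[F_i(\Yb) e^{\tb_i \cdot (\Yb - \bb)}\big]\ .
\end{equation}

Let $V$ be the linear span of the vectors $\yb - \bb$, for $\yb$ in the support of $F_i\mu$. In the continuous case $V = \R^P$. In the discrete case, the support of $F_i\mu_n$ is contained in that of $F_i\mu$. In both cases, the infimum defining $K_n(F_i)$ can be restricted to $V$. Choose $\rb_n \in V$ such that
\begin{equation} \label{eq:nearmin}
\int F_i(\yb) e^{\rb_n \cdot (\yb - \bb)} \mu_n(\ud\yb) \leq K_n(F_i) + 1/n \leq \sup F_i + 1\ .
\end{equation}

The sequence $(\rb_n)$ is bounded. If not, along a subsequence $|\rb_n| \to \infty$ and $\rb_n/|\rb_n| \to \vb$, a unit vector of $V$. The function $\vb \cdot (\yb - \bb)$ is not identically zero on the support of $F_i\mu$. By the barycenter assumption, it has zero integral with respect to the equivalent measure $F_i e^{\tb_i \cdot \yb}\mu$. So it exceeds some $\delta > 0$ on a bounded open set $O$ with $(F_i\mu)(O) > 0$. Along the subsequence, the integral in (\ref{eq:nearmin}) is eventually at least $e^{\delta|\rb_n|/2}(F_i\mu_n)(O)$. This diverges, because $\liminf_n (F_i\mu_n)(O) \geq (F_i\mu)(O)$, and contradicts (\ref{eq:nearmin}).

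Finally, take a subsequence which realizes the lower limit in (\ref{eq:liminf}) and along which $\rb_n \to \rb$. The exponentials are non-negative and converge uniformly on compact sets, so
$$
\liminf_{n \to \infty} K_n(F_i) \geq \ee\big[F_i(\Yb) e^{\rb \cdot (\Yb - \bb)}\big] \geq \ee\big[F_i(\Yb) e^{\tb_i \cdot (\Yb - \bb)}\big]\ .
$$
The last step is Jensen's inequality for the probability measure proportional to $F_i e^{\tb_i \cdot \yb}\mu$, whose mean is $\bb$. This proves (\ref{eq:corrtilt}), and (\ref{eq:corr}) is the case $\tb_1 = \dots = \tb_M = \mathbf{0}$.

\subsection{Proof of Theorem \ref{thm:main}} \label{sect:proof2}

Put $\bb := \ee[\Yb] = (n_1 m, \dots, n_P m)$. If $p \notin W_i$, then $Y_p$ is independent of $S_i$. If $p \in W_i$, the exchangeability of the observations gives $\ee[Y_p \,|\, S_i] = n_p S_i/N_i$. Hence, for every bounded measurable $a \geq 0$ with $\ee[a(S_i)] > 0$,
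\begin{equation} \label{eq:bary}
\ee[a(S_i)(S_i - N_i m)] = 0 \quad \Longrightarrow \quad a(S_i) \text{ has barycenter } \bb\ .
\end{equation}

For a), one can assume that every $\alpha_i < 1$. Each $a_i$ is log-concave and each $W_i$ consists of consecutive integers, so $F_i := a_i(S_i)$ is a bounded window function. By (\ref{eq:unbiased}) and (\ref{eq:bary}), all the $F_i$ have barycenter $\bb$. The probability that no group rejects is $\ee[\prod_i F_i]$, and (\ref{eq:corr}) becomes (\ref{eq:sidak}).

For b), note that $I$ is convex and vanishes at $m$. It also diverges at $\pm\infty$, because $\Theta$ is a neighborhood of the origin. Thus $\{\lambda_i > z_i\} = \{S_i \in A_i\}$, where $A_i$ is a bounded interval containing $N_i m$. There are two cases.
\begin{itemize}
\item The law of $S_i$, restricted to $A_i$, charges both sides of $N_i m$. Then the infimum defining $\kappa_i$ is attained at some $s_i$, where the derivative vanishes.
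\item It does not. Then $\kappa_i = \pp[S_i = N_i m]$. If this number is zero, (\ref{eq:LRbound}) is trivial. Otherwise, replace $A_i$ by $\{N_i m\}$, which cannot increase the left-hand side of (\ref{eq:LRbound}), and put $s_i := 0$.
\end{itemize}
In either case, the function $a(x) := \mathbf{1}_{A_i}(x) e^{s_i(x - N_i m)}$ satisfies the hypothesis of (\ref{eq:bary}), and $\ee[a(S_i)] = \kappa_i$. Now apply (\ref{eq:corrtilt}) with $F_i := \mathbf{1}_{A_i}(S_i)$, the coordinates of $\tb_i$ being $s_i$ on $W_i$ and $0$ elsewhere. The result is (\ref{eq:LRbound}).

The function minimized in the definition of $\kappa_i$ is convex and equals $\pp[\lambda_i > z_i]$ at $s = 0$. This gives the first inequality in (\ref{eq:defect}), with equality when (\ref{eq:unbiased}) holds.

For the second inequality, drop the index $i$ and put $Z := (S - Nm)/(\sigma\sqrt{N})$ and $c := \sqrt{-2\log z}$. Near $m$, one has $I(m + x) = x^2/(2\sigma^2) + O(|x|^3)$. Therefore $\{\lambda > z\} = \{Z \in J_N\}$, for an interval $J_N$ with endpoints $\pm c + O(N^{-1/2})$. Moreover, $\kappa = \inf_s \chi(s)$, where $\chi(s) := \ee[e^{sZ}\mathbf{1}_{J_N}(Z)]$.

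The functions $x\mathbf{1}_{J_N}(x)$ and $x^2\mathbf{1}_{J_N}(x)$ have total variation bounded uniformly in $N$. By the Berry--Esseen theorem and integration by parts, their expectations at $Z$ differ from those at a standard normal variable by $O(N^{-1/2})$. It follows that $\chi'(0) = O(N^{-1/2})$, and that there is $\gamma > 0$ such that, for all large $N$,
$$
\chi''(s) \geq e^{-c-1}\, \ee[Z^2 \mathbf{1}_{J_N}(Z)] \geq \gamma \qquad (|s| \leq 1)\ .
$$
As soon as $|\chi'(0)| < \gamma$, the convex function $\chi$ attains its minimum in $[-1,1]$, and Taylor's formula gives
$$
\chi(0) - \kappa \leq \frac{\chi'(0)^2}{2\gamma} = O(1/N)\ .
$$
The finitely many remaining values of $N$ are absorbed into $C$.

\subsection{Proof of Theorem \ref{thm:sharp}} \label{sect:proof3}

In a), the threshold is $z \approx 0.147$. For $S_1 = 0, 1, 2$, the ratio $\lambda_1$ equals $4/9$, $8/9$, $1/9$. For $S_2 = 0, \dots, 5$, the ratio $\lambda_2$ equals, to three decimals,
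$$
0.132\ , \quad 0.804\ , \quad 0.953\ , \quad 0.476\ , \quad 0.100\ , \quad 0.004\ .
$$
The acceptance events are thus $\{S_1 \leq 1\}$ and $\{1 \leq S_2 \leq 3\}$, with probabilities $8/9$ and $200/243$. They are independent given the shared observation, so their intersection has probability
$$
\frac23 \cdot 1 \cdot \frac{64}{81} + \frac13 \cdot \frac23 \cdot \frac{72}{81} = \frac{1584}{2187} < \frac{1600}{2187} = \frac89 \cdot \frac{200}{243}\ .
$$

In b), put $\varepsilon := f_0(0) \in (0,1)$. Then $f_0$ is log-concave exactly when $\varepsilon \geq 1/3$, and in this case Theorem \ref{thm:main} applies. For the converse, take $G = 2$ and $n_1 = n_2 = n_3 = 1$. The function $I$ is even and strictly increasing on $[0,1]$, so the thresholds can be chosen to make the acceptance events $\{|S_1| \leq 1\}$ and $\{S_2 = 0\}$. Given $Y_2 = 0$, these have probabilities $1$ and $\varepsilon$. Given $Y_2 = \pm 1$, they have probabilities $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$. The covariance of their indicators is therefore
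$$
\tfrac14\, \varepsilon (1 - \varepsilon)^2 (3\varepsilon - 1)\ ,
$$
which is negative when $\varepsilon < 1/3$.

In c), fix $B \subset \{1, \dots, P\}$, and take $n_p = 1$ for $p \in B$ and $n_p = 0$ otherwise; a group without data has $\lambda_i = 1$. Choose the thresholds so that the $i$-th test accepts exactly when $|2S_i - N_i| \leq 1$. Each of these events has positive probability, so by (\ref{eq:sidak}) they can occur together. Hence there are signs $(\eta_p)_{p \in B}$ such that $|\sum_{p \in B \cap W_i} \eta_p| \leq 1$ for all $i$. By the theorem of Ghouila-Houri \cite{GH}, the existence of such signs for every set $B$ of columns is equivalent to total unimodularity. For instance, with the groups $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and one toss in each period, the two sides of (\ref{eq:sidak}) are $0$ and $1/8$.

\end{document}
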